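# Reducing Heterogeneous Coded Distributed Computing to $O(1/\varepsilon^2)$ Nodes with Relative Error $\varepsilon$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Coded Distributed Computing (CDC) on $K$ nodes with arbitrary storage sizes. The Reduce functions are assigned evenly, and the number of files and the length of the intermediate values may be large. For every cluster we construct a reduced cluster with $O(1/\varepsilon^2)$ nodes whose minimum communication load, multiplied by an explicit integer, equals that of the original cluster up to a relative error $\varepsilon$. The reduction is constructive and covers all shuffling codes, including nonlinear ones. It yields a polynomial-time design algorithm whose load is $1+o(1)$ times the information-theoretic minimum as $K\to\infty$, uniformly over all storage sizes. We do not bound the rate of this convergence. Relative to the best XOR scheme, we obtain a factor $1+\varepsilon$ in time $2^{O(1/\varepsilon^2)}$ times a polynomial.

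## I. Introduction

Exchanging intermediate values often dominates the running time of a MapReduce job. Coded Distributed Computing (CDC) [1] maps each file at several nodes, so that one coded broadcast can serve many of them. When all nodes have the same storage, the optimal tradeoff between storage and communication is known exactly.

Kiamari, Wang and Avestimehr [2] asked for the minimum communication load when the storage sizes differ, and determined it for $K=3$ nodes. They identified two obstacles for larger clusters: coding opportunities must be sought in exponentially many subsets of nodes, and tools for proving optimality are lacking. They proposed a heuristic linear program, and left open both the optimal load and an algorithm that scales with $K$.

Later work addressed parts of this problem. For the closely related device-to-device caching model, Ibrahim, Zewail and Yener [3] optimize XOR schemes by a linear program of exponential size. They give closed forms when the total storage is at most $2$ or at least $K-1$ libraries, and when the sizes are nearly equal. Xu, Shao and Tao [4] give general upper and lower bounds for CDC. Constant-factor guarantees for suitably designed function assignments appear in [5], [6], and a low-complexity design is evaluated numerically in [7]. To our knowledge, no efficient design was known to approach the optimum for all storage sizes.

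We show that, up to a relative error $\varepsilon$, both obstacles stop growing after $O(1/\varepsilon^2)$ nodes. As in [2], the Reduce functions are assigned evenly. We allow many files and long intermediate values. The reduction merges the nodes into groups, keeps the weakest groups, and replaces the others by one node that stores everything. Cooperation can only help, which gives the converse. The main work is to undo this cooperation at small cost, for an *arbitrary* code on the reduced cluster. Since the code is treated as a black box, we can compare a design with the information-theoretic optimum without having a formula for that optimum.

Several ingredients have precedents. Our node splitting uses a product allocation as in the hypercube designs of [6]. We handle unequal sizes within a group by the linear grouping technique from bin packing [8]. The independent roles in Lemma 2 resemble decentralized caching [9], and Lemma 5 is the usual acyclic bound [10].

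## II. System Model and Main Results

Write $[n]=\{1,\dots,n\}$. There are $K$ nodes, $N$ files and one Reduce function per node. Having the same larger number of functions at every node is equivalent, by concatenation.

**Map Phase:** Node $k$ stores a set $\mathcal M_k\subseteq[N]$ of files, and every file is stored somewhere. The node computes the intermediate values $v_{j,f}\in\{0,1\}^T$ for all $j\in[K]$ and $f\in\mathcal M_k$.

**Shuffle Phase:** Node $k$ broadcasts $\ell_k$ bits, which are an arbitrary function of the values it computed.

**Reduce Phase:** From the broadcasts and its own values, node $k$ recovers $v_{k,f}$ for all $f\in[N]$. This must succeed for every choice of the intermediate values.

A *scheme* consists of $N$, $T$, the file allocation and the code. Its *load* is $\sum_k\ell_k/(NT)$. We write $\mathcal S_f$ for the set of nodes that store file $f$.

A *profile* is a rational vector $m\in[0,1]^K$ with $\sum_km_k\ge1$. A scheme is *for* $m$ if $|\mathcal M_k|\le m_kN$ for all $k$. The minimum communication load $L^*(m)$ is the infimum of the loads of all schemes for $m$, over all $N$ and $T$. This is the load of [2] per file, in the limit of many files.

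In an *XOR scheme*, each broadcast bit is an XOR of intermediate-value bits wanted by distinct nodes, and each of these nodes has computed all the other terms. Moreover, every wanted bit that is not computed locally occurs in some broadcast bit. We write $L_\oplus(m)\ge L^*(m)$ for the infimum over XOR schemes.

### A. Main Results

Assume that $m_1\le\dots\le m_K$. We use two operations on profiles.

*Merging.* For $t\in[K]$, cut $[K]$ into $p=\lfloor K/t\rfloor$ consecutive groups $\mathcal G_1,\dots,\mathcal G_p$. The first $p-1$ groups have $t$ nodes each, and the last has the remaining nodes. Define the nondecreasing profile $m^{(t)}$ by
$$m^{(t)}_g=\min\Big\{1,\sum_{k\in\mathcal G_g}m_k\Big\},\qquad g\in[p].$$

*Truncation.* Let $m^{[n]}=(m_1,\dots,m_{n-1},1)$ if $K>n$, and $m^{[n]}=m$ otherwise.

Finally, let $\kappa=\min\{k:km_k\ge1\}$. This exists because $Km_K\ge1$.

**Theorem 1:** Let $m$ be any profile and let $a\ge5$ be an integer. Put $t=\lceil\kappa/a\rceil$ and $x=(m^{(t)})^{[3a^2]}$. Then $x$ has at most $3a^2$ nodes, and
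$$\Big(1-\frac{84}{a}\Big)L^*(m)\ \le\ t\,L^*(x)\ \le\ L^*(m).\tag{1}$$
Moreover, from any scheme for $x$ with load $L$, one can construct a scheme for $m$ with load at most
$$tL+\frac{84}{a}L^*(m).\tag{2}$$

Theorem 1 rests on an estimate for each of the two operations.

**Theorem 2:** Let $m$ be any profile.

(a) For every $t\in[K]$,
$$tL^*(m^{(t)})\le L^*(m)\le tL^*(m^{(t)})+4t.$$

(b) If $c,q,n$ are positive integers with $c\le q$, $c+2q\le n<K$ and $m_{c+1}\ge1/c$, then
$$L^*(m^{[n]})\le L^*(m)\le L^*(m^{[n]})+\frac{10c^2}{q}.$$

*Proof:* The achievability parts of both theorems are proved in Section III, and the converses in Section IV. ∎

The algorithms in the next theorem output a compact description of a scheme. The scheme itself may use a very large number of files.

**Theorem 3:**

(a) For every fixed $\varepsilon>0$, there exists a polynomial-time algorithm that, given any $K$ and any profile $m$, outputs a scheme for $m$ with load at most $(1+\varepsilon)L^*(m)$.

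(b) One explicit polynomial-time algorithm outputs, for every profile $m$, a scheme with load at most $(1+\varepsilon_K)L^*(m)$. Here $\varepsilon_K$ depends only on $K$ and tends to $0$ as $K\to\infty$.

(c) For $0<\varepsilon\le1$, an XOR scheme for $m$ with load at most $(1+\varepsilon)L_\oplus(m)$ can be found in time $2^{O(1/\varepsilon^2)}$ times a fixed polynomial in the input length.

*Proof:* See Section V. ∎

**Remark 1:** The algorithm in (a) contains a constant depending on $\varepsilon$. We prove that this constant exists, but we do not bound it. For the same reason we give no rate for $\varepsilon_K$. Theorems 1, 2 and 3(c) involve no such constant.

**Remark 2:** Both error terms in Theorem 2 have the right order. For (a), let $t$ divide $K$, and let every $m_k$ equal $r/K$ for an integer $r\le K/t$. By [1], the gap $L^*(m)-tL^*(m^{(t)})$ is exactly $t-1$. For (b), let $c$ divide both $K$ and $n-1$, and let every $m_k$ equal $1/c$. Then $L^*(m)=c-1$, while the scheme of [11] for $m^{[n]}$ has load smaller by $c(c-1)/(n-1+c)$.

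## III. The Achievability of Theorems 1 and 2

We begin with an example. Node 1 stores file $A$, node 2 stores file $B$, and node 3 stores both. Node 3 broadcasts $v_{1,B}\oplus v_{2,A}$. This code still works if $v_{1,B}$ is replaced by any string known to nodes 2 and 3.

Now add a node 4 that stores $A$. Replace $B$ by two files $B'$ and $B''$, both stored at nodes 2 and 3. In addition, store $B'$ at node 4 and $B''$ at node 1. Substituting $v_{1,B'}\oplus v_{4,B''}$ for $v_{1,B}$, we obtain one broadcast that serves nodes 1, 2 and 4. Nodes 1 and 4 run the same decoder and then cancel each other's term. Thus several nodes can share one role in a code, at the price of some storage. Lemma 2 makes this price small.

We use three standard facts.

- **(F1)** Schemes can be relabeled, repeated, and run on disjoint sets of files. Hence rational convex combinations of achievable pairs of storage vector and load are achievable. We call this time sharing.
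- **(F2)** Any node can be served without coding, at an additional load of at most $1$.
- **(F3)** For integers $1\le r\le h$, a cluster of $h$ nodes with storage $r/h$ each has minimum load $(h-r)/r$, attained by an XOR scheme [1, Theorem 1]. By (F1), load at most $(h-r)/\lfloor r\rfloor$ is achievable for every rational $r\in[1,h]$.

### A. Undoing the Merging

**Lemma 1:** A scheme for $(x_1,\dots,x_p)$ with load $L$ yields a scheme on the nodes $(g,i)\in[p]\times[t]$ with load at most $tL+2(t-1)$, in which node $(g,i)$ has storage at most $x_g/t$.

*Proof:* Replace each file $f$ by the files $(f,\sigma)$, $\sigma\in[t]^p$. Store $(f,\sigma)$ at the nodes $(g,\sigma_g)$ with $g\in\mathcal S_f$. This gives the stated storage.

There is one round for each $\tau\in[t]^p$. In this round, node $(g,\tau_g)$ represents the old node $g$. Define the packet
$$P_{g,f}=\big(v_{(g,\tau_g),(f,\sigma)}:\ \sigma_{g'}=\tau_{g'}\text{ for all }g'\ne g\big),$$
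which has $tT$ bits. The representative of every $g'\in\mathcal S_f\setminus\{g\}$ knows $P_{g,f}$. Every wanted value lies in a packet of some round, so it suffices to deliver each $P_{g,f}$ to the representative of $g$.

First run $t$ parallel copies of the old code. Its input at position $(g,f)$ is $P_{g,f}$ if $g\notin\mathcal S_f$, and zero otherwise. Each representative knows all the inputs that its old node would have computed. Hence all packets with $g\notin\mathcal S_f$ are delivered, using $tLNT$ bits.

If $g\in\mathcal S_f$, the representative of $g$ already knows the entry of $P_{g,f}$ with $\sigma=\tau$. Let $P'_{g,f}$ consist of the other $t-1$ entries. If $|\mathcal S_f|=1$, the nodes holding these entries send them uncoded. Otherwise, choose distinct $g_1,g_2\in\mathcal S_f$. Their representatives send, respectively,
$$\bigoplus_{g\in\mathcal S_f\setminus\{g_1\}}P'_{g,f}\qquad\text{and}\qquad P'_{g_1,f}.$$
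Each receiver knows every term other than its own.

A round therefore costs at most $(tL+2(t-1))NT$ bits. There are $t^p$ rounds and $Nt^p$ files, which gives the stated load. ∎

*Proof of the upper bound in Theorem 2(a):* Apply Lemma 1 to a scheme for $x=m^{(t)}$ with load $L$, and call the resulting nodes virtual. For $g<p$, assign the virtual node $(g,i)$ to the real node $gt+i$. This real node lies in $\mathcal G_{g+1}$, so its storage is at least the average over $\mathcal G_g$, and hence at least $x_g/t$.

Let $e_k\ge0$ be the storage left at real node $k$ after reserving these amounts. Then
$$E:=\sum_ke_k=\sum_km_k-\sum_{g<p}x_g\ge x_p>0.$$
Set the values wanted by the virtual nodes $(p,i)$ to zero. Give all their files and transmissions to one real node $k$, and time share over $k$ with weights $e_k/E$. This adds at most $x_pe_k/E\le e_k$ to the storage of node $k$.

Exactly $K-(p-1)t<2t$ real nodes remain unserved, and we serve them by (F2). The total load is at most $tL+4t$. ∎

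### B. Undoing the Truncation

The next lemma adds arbitrarily many nodes to a scheme without increasing its load.

**Lemma 2:** Consider a scheme for $(x_1,\dots,x_{n-1},1)$ with load $L$. Let $\mathcal G\subseteq[n-1]$ have $q\ge1$ elements, and let $\mathcal H$ be any finite set of new nodes. There is a scheme on $[n]\cup\mathcal H$ with load $L$ and the following storage.

1. Old nodes outside $\mathcal G$ keep their storage bounds.
2. Node $j\in\mathcal G$ has storage at most $x_j+e_j$, where $e_j\ge0$ and $\sum_{j\in\mathcal G}e_j\le1$.
3. Each new node has storage at most $\big(1+\sum_{j\in\mathcal G}x_j\big)/q$.

*Proof:* We may assume that node $n$ stores all files and sends all messages. Put $\mathcal A_f=\mathcal G\setminus\mathcal S_f$.

*File allocation.* A *role map* $\rho$ gives each old node $i$ the role $\rho(i)=i$, and each new node $i$ some role $\rho(i)\in\mathcal G$. There is one round for each pair $(\rho,\beta)$ with $\beta\in[q!]$. Each round has its own copy of every old file, and these copies are the files of the new scheme.

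If $\mathcal A_f=\emptyset$, store the copy of $f$ at the nodes whose role is in $\mathcal S_f$. Otherwise, fix a bijection between $[q!]$ and $\mathcal A_f\times[q!/|\mathcal A_f|]$. Write the copy of $f$ in round $(\rho,\beta)$ as
$$\varphi=(f,\rho,\alpha,u),$$
where $(\alpha,u)$ corresponds to $\beta$. We call $\alpha\in\mathcal A_f$ its *label*. Store $\varphi$ at the nodes whose role is in $\mathcal S_f\cup\{\alpha\}$.

Each copy is stored at no more than one additional old node, and that node lies in $\mathcal G$. This proves properties 1 and 2. A new node stores a fraction at most $(|\mathcal S_f\cap\mathcal G|+1)/q$ of the copies of $f$. Averaging over $f$ proves property 3.

*Two exchanges.* Let $\varphi=(f,\rho,\alpha,u)$, and let $i$ be a node with role $k=\rho(i)\in\mathcal A_f$. Define a copy $\varphi^i$, with the same $f$ and $u$, as follows.

- If $i$ is new, exchange its role with the label. The label becomes $k$, the role of $i$ becomes $\alpha$, and all other roles stay the same.
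- If $i$ is old, so that $i=k$, keep the label. Every new node with role $k$ gets role $\alpha$, and every new node with role $\alpha$ gets role $k$.

In both cases, $\varphi\mapsto\varphi^i$ is an involution of the set of copies of $f$ in which the role of $i$ belongs to $\mathcal A_f$. We claim that
$$\text{every node }i'\ne i\text{ with }\rho(i')\in\mathcal S_f\cup\{k\}\text{ stores }\varphi^i.\tag{3}$$
In the first case, $i'$ keeps its role and the new label is $k$. In the second case, roles in $\mathcal S_f$ are unchanged, while a node $i'\ne i$ with role $k$ is new and receives the label $\alpha$ as its role. This proves (3).

*Shuffling.* In each round, node $n$ runs the old encoders once. If $\varphi$ is the copy of $f$ in this round, the input at position $(k,f)$ is
$$\tilde v_{k,f}=\begin{cases}\displaystyle\bigoplus_{i:\,\rho(i)=k}v_{i,\varphi^i}&\text{if }k\in\mathcal A_f,\\[2mm] v_{k,\varphi}&\text{otherwise.}\end{cases}\tag{4}$$
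The number of rounds equals the number of copies of each file, so the load is $L$.

*Decoding.* A node whose role is in $\mathcal S_f$ stores $\varphi$. By (3), it also stores every $\varphi^i$ occurring in (4), so it knows $\tilde v_{k,f}$ for all $k$. Therefore each node $i$ can run the old decoder of its role $k=\rho(i)$, and obtains $\tilde v_{k,f}$ for every $f$.

If $k\in\mathcal A_f$, then (3), applied to the other nodes with role $k$, shows that $i$ knows all terms of $\tilde v_{k,f}$ other than its own. It thus recovers $v_{i,\varphi^i}$. Since the exchange is an involution, over all rounds node $i$ recovers its value for every copy of $f$ in which its role belongs to $\mathcal A_f$.

For any other copy $\varphi$ of $f$, either the role of $i$ is in $\mathcal S_f$, or $i$ is an old node outside $\mathcal G$. In the former case $i$ stores $\varphi$. In the latter case it has decoded $\tilde v_{i,f}=v_{i,\varphi}$. ∎

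Next we spread the extra storage, including that of node $n$, over the cluster.

**Lemma 3:** Let $c\ge0$ and $q\ge1$ be integers with $c+2q\le n<K$. A scheme for $m^{[n]}$ with load $L$ yields a $K$-node scheme with load $L$, in which node $k$ has storage at most $m_k$ for $k\le c$, and at most $m_k+1/q$ for $k>c$.

*Proof:* Apply Lemma 2 with $\mathcal G=\{n-q,\dots,n-1\}$ and $\mathcal H=\{n+1,\dots,K\}$. Since $m$ is nondecreasing, node $k$ then has storage at most
$$y_k=\begin{cases}m_k&k<n-q,\\ m_k+e_k&k\in\mathcal G,\\ 1&k=n,\\ m_k+1/q&k>n.\end{cases}$$
Put $z_k=m_k+1/q$, and regard $y$ and $z$ as vectors indexed by $c+1,\dots,K$.

The sum $\sum_{j=c+1}^k(y_j-m_j)$ is zero for $k<n-q$, at most $1$ for $k\in\mathcal G$, and at most $2+(k-n)/q$ for $k\ge n$. Since $n\ge c+2q$, it is always at most $(k-c)/q$. Hence
$$\sum_{j=c+1}^ky_j\le\sum_{j=c+1}^kz_j\qquad\text{for all }k>c.\tag{5}$$

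By the usual majorization argument, some convex combination of permutations of $y$ is at most $z$ in every coordinate. Indeed, otherwise a separating hyperplane gives a vector $\lambda\ge0$ with $\lambda\cdot z<\lambda\cdot\pi(y)$ for every permutation $\pi$. Let $\lambda^\downarrow$ be $\lambda$ sorted in nonincreasing order. Then
$$\lambda\cdot z<\lambda^\downarrow\cdot y\le\lambda^\downarrow\cdot z\le\lambda\cdot z,$$
a contradiction. The second inequality follows from (5) by summation by parts, and the third holds because $z$ is nondecreasing.

All data are rational, so the weights of the combination can be chosen rational. Time share the correspondingly relabeled schemes. ∎

*Proof of the upper bound in Theorem 2(b):* Starting from a scheme for $m^{[n]}$ with load $L$, take the scheme of Lemma 3.

For a second scheme, give storage $1/(2c)$ to each node $k>c$ and none to the others. Apply (F3) to the nodes $k>c$, with $h=K-c$ and $r=h/(2c)>1$. Its load is at most $h/\lfloor r\rfloor\le2h/r=4c$. Serving the first $c$ nodes by (F2) brings the load to at most $5c$.

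Time share the two schemes, giving weight $\eta=2c/(q+2c)$ to the second. Since $(1-\eta)/q=\eta/(2c)$, a node $k>c$ has storage at most
$$(1-\eta)\Big(m_k+\frac1q\Big)+\frac{\eta}{2c}=(1-\eta)m_k+\frac{\eta}{c}\le m_k.$$
The result is a scheme for $m$ with load at most $L+5c\eta\le L+10c^2/q$. ∎

### C. Combining the Two Constructions

We now prove (2). Taking the infimum over $L$ then gives the first inequality in (1). We use two bounds proved in Section IV-B:
$$L^*(m)\ge1-m_1,\qquad L^*(m)\ge\frac{\kappa-2}{2}.\tag{6}$$

**Case 1: $\kappa>a$.** Here $t\le2\kappa/a$. Also $\kappa\ge6$, so $\kappa\le3L^*(m)$.

Suppose first that $m^{(t)}$ has more than $3a^2$ nodes. All members of $\mathcal G_{a+1}$ have index greater than $at\ge\kappa$, so their storage is at least $1/\kappa$. Thus $m^{(t)}_{a+1}\ge1/a$. Section III-B, with $c=a$, $q=a^2$ and $n=3a^2$, gives a scheme for $m^{(t)}$ with load at most $L+10$. If $m^{(t)}$ has at most $3a^2$ nodes, it equals $x$, and we already have such a scheme.

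Section III-A now gives a scheme for $m$ with load at most
$$tL+14t\le tL+\frac{28\kappa}{a}\le tL+\frac{84}{a}L^*(m).$$

**Case 2: $\kappa\le a$.** Here $t=1$. If $K\le3a^2$, then $x=m$ and there is nothing to prove. Assume that $K>3a^2$, and put $d=1-m_1$.

If $d\ge1/a$, use Section III-B with $c=\kappa$, $q=a^2$ and $n=3a^2$. The load increases by at most $10\kappa^2/a^2$. For $\kappa\ge3$, we have $\kappa\le6L^*(m)$, so the increase is at most $60L^*(m)/a$. For $\kappa\le2$, it is at most $40/a^2\le40d/a\le40L^*(m)/a$.

If $d<1/a$, use (F3) with $h=K$ and $r=Km_1$. The load is at most
$$\frac{d}{1-d-1/K}\le\frac{d}{1-2/a}\le d+\frac{4d}{a}\le L+\frac4aL^*(m).$$
The last step applies the first bound in (6) to both $x$ and $m$. This proves (2). ∎

## IV. Converse of Theorems 1 and 2

### A. Cooperation within Groups

**Lemma 4:** Partition the nodes into groups of at least $t$ nodes each. Let $y_g$ be the smaller of $1$ and the total storage of group $g$. Then $L^*(m)\ge tL^*(y)$.

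*Proof:* Take a scheme for $m$ with load $L$. Replace each group by one node that stores the union of the members' files and sends all their messages. Give the new system intermediate values of $tT$ bits. Cut each value wanted by a new node into $t$ pieces, and use these as the values wanted by $t$ fixed members of its group. Set the values wanted by any remaining members to zero.

The new node can run the encoders and decoders of all its members. The number of broadcast bits is unchanged, so the new load is $L/t$. ∎

With the groups $\mathcal G_g$, Lemma 4 is the lower bound in Theorem 2(a). Next take $t=1$ and the groups $\{1\},\dots,\{n-1\},\{n,\dots,K\}$, and raise the storage of the last node to $1$. This gives $L^*(m)\ge L^*(m^{[n]})$ for every profile, and in particular the lower bound in Theorem 2(b). Applying the two bounds in turn gives $L^*(m)\ge tL^*(x)$ in Theorem 1.

### B. The Scale of the Load

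**Lemma 5:** For every $s\in[K]$,
$$L^*(m)\ge\sum_{k=1}^s(1-m_1-\dots-m_k).$$

*Proof:* Set all intermediate values to zero except the $v_{k,f}$ with $k\le s$ and $f\notin\mathcal M_1\cup\dots\cup\mathcal M_k$. Every value computed by node $k\le s$ is then either zero or wanted by an earlier node. An observer of the broadcasts can therefore run the decoders of nodes $1,\dots,s$ in this order. Hence the broadcasts determine all the free values, and there are at least $N\sum_{k\le s}(1-m_1-\dots-m_k)$ of them. ∎

Taking $s=1$ gives the first bound in (6). The second is trivial for $\kappa=1$. Otherwise take $s=\kappa-1$. Then $m_k<1/s$ for all $k\le s$, so
$$L^*(m)\ge\sum_{k=1}^s\Big(1-\frac ks\Big)=\frac{\kappa-2}{2}.$$
This completes the proofs of Theorems 1 and 2.

## V. Algorithm for General $K$

By Theorem 1, it suffices to find a good scheme for a cluster of bounded size. We do this with a linear program over a finite list of small schemes.

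### A. The Algorithm

The algorithm has two integer parameters, $a\ge5$ and $b\ge1$.

- **Step 0:** Sort $m$, and compute $t$ and $x$ as in Theorem 1. Let $p\le3a^2$ be the number of nodes of $x$.
- **Step 1:** By exhaustive search, list all $p$-node schemes with $N\le b$, $T\le b$ and load at most $p$. For each listed scheme $s$, record its load $L_s$ and its storage vector $y_s=(|\mathcal M_k|/N)_{k\in[p]}$.
- **Step 2:** Solve the linear program
$$P_b(x)=\min\Big\{\sum_s\theta_sL_s\ :\ \sum_s\theta_sy_s\le x,\ \ \sum_s\theta_s=1,\ \ \theta\ge0\Big\}.\tag{7}$$
Time share the listed schemes with the optimal weights.
- **Step 3:** Apply Section III-C to the resulting scheme for $x$.
- **Step 4:** Output the small schemes used, the parameters and time-sharing weights of each construction, and the numerical load bound obtained in Step 3.

Program (7) is feasible, because the list includes the schemes that store a single file at a single node. By (2) and (1), the output bound is at most
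$$tP_b(x)+\frac{84}{a}L^*(m),\qquad\text{where }tL^*(x)\le L^*(m).\tag{8}$$

Each encoder in Step 1 has at most $pb^2$ input bits and at most $pb^2$ output bits. Step 1 thus takes time $2^{2^{O(pb^2)}}$, and the size of (7) obeys the same bound.

To find the weights in Lemma 3, solve a linear program for a doubly stochastic matrix $D$ with $Dy\le z$. Birkhoff's decomposition then writes $D$ as a convex combination of at most $K^2$ permutation matrices, in polynomial time. All other weights are explicit. For fixed $a$ and $b$, the algorithm therefore runs in polynomial time.

### B. Optimality among All Schemes

We must show that one finite list works for all reduced profiles.

**Lemma 6:** For every $p$ and $\delta\in(0,1]$, there is a $b_0$ such that $P_b(x)\le(1+\delta)L^*(x)$ for all $b\ge b_0$ and all $p$-node profiles $x$.

*Proof:* Both sides vanish for $p=1$, so let $p\ge2$. We first show that any two $p$-node profiles satisfy
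$$L^*(x)\le L^*(x')+2p\|x-x'\|_1.\tag{9}$$
Take a scheme for $x'$, repeated so that every $x_kN$ is an integer. Delete stored copies until node $k$ holds at most $x_kN$ files. This takes at most $\|x-x'\|_1N$ deletions.

While some file is stored nowhere, place it at a node with free space. If there is no free space, then $\sum_kx_k\ge1$ implies that another file is stored at least twice, and we replace one of its copies. Altogether at most $2\|x-x'\|_1N$ files are affected. Run the old code with their values set to zero, and deliver their actual values uncoded. This proves (9).

Put $\gamma=\delta/(p(2p+1))$. Cut the polytope $\{x\in[0,1]^p:\sum_kx_k\ge1\}$ into finitely many rational polytopes of $\ell_1$-diameter at most $\gamma$. For each of their vertices, choose a scheme whose load is within $\gamma$ of the optimum. These loads are at most $p$, because uncoded shuffling achieves $p-1$. Choose $b_0$ so that all these schemes are listed in Step 1.

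Every profile is a convex combination of the vertices of its piece. By (9), for $b\ge b_0$,
$$P_b(x)\le L^*(x)+(2p+1)\gamma=L^*(x)+\frac{\delta}{p}.\tag{10}$$

Let $\Delta=\sum_k(1-x_k)$. If $\Delta\ge1$, then $L^*(x)\ge1/p$ by (6), and (10) proves the claim. If $\Delta=0$, both sides vanish.

Suppose that $0<\Delta<1$. Define $x'_k=1-(1-x_k)/\Delta$. This is a profile with $\sum_k(1-x'_k)=1$, so the claim holds for $x'$. Mixing with the scheme that stores everything everywhere gives $P_b(x)\le\Delta P_b(x')$.

Conversely, take a scheme for $x$ with load $L$ and with every $x_kN$ an integer. Fill every node to capacity. At least $(1-\Delta)N$ files are then stored everywhere. Fix the values of exactly that many of these files to zero, and remove them. What remains is a scheme for $x'$ with load $L/\Delta$. Hence $\Delta L^*(x')\le L^*(x)$, and
$$P_b(x)\le\Delta P_b(x')\le(1+\delta)\Delta L^*(x')\le(1+\delta)L^*(x).\qquad∎$$

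*Proof of Theorem 3(a):* We may assume that $\varepsilon\le1$. Take $a=\lceil168/\varepsilon\rceil$. Take $b$ large enough for Lemma 6 with $\delta=\varepsilon/2$ and every $p\le3a^2$. The claim follows from (8). ∎

*Proof of Theorem 3(b):* Put
$$b=5+\big\lfloor(\log_2\log_2(K+3))^{1/5}\big\rfloor.$$
Run the algorithm for each $a=5,\dots,b$, and keep the output with the smallest load bound. Since $pb^2\le3b^4=o(\log\log K)$, Step 1 takes time $K^{o(1)}$. The total time is therefore polynomial.

Now fix any $a\ge5$ and $\delta\in(0,1]$. For all sufficiently large $K$, this value of $a$ is tried, and $b$ exceeds the thresholds of Lemma 6 for all $p\le3a^2$. By (8), the load is then at most $(1+\delta+84/a)L^*(m)$ for every $K$-node profile. Since $a$ and $\delta$ were arbitrary, the worst-case ratio tends to $1$. ∎

### C. XOR Schemes

*Proof of Theorem 3(c):* Every construction in Section III turns XOR schemes into XOR schemes, once zero terms are deleted. For Lemma 1, this holds because the representatives of $\mathcal S_f\setminus\{g\}$ know $P_{g,f}$. For Lemma 2, it follows from (3).

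Lemma 4 also preserves XOR schemes. If a broadcast bit contains terms for two or more members of one group, the merged node knows all of those terms, and we delete them. Since $L_\oplus\ge L^*$, the bounds (6) hold for $L_\oplus$. Thus Theorem 1 holds with $L_\oplus$ in place of $L^*$.

As in [3], $L_\oplus(x)$ is the value of a linear program. Let $A_{\mathcal S}$ be the fraction of files stored exactly at the nonempty set $\mathcal S$. Let $Y_{j,\mathcal R}$ be the load sent by node $j$ to the receiver set $\mathcal R$. For $k\in\mathcal R\setminus\mathcal S$ and $\mathcal S\supseteq\{j\}\cup(\mathcal R\setminus\{k\})$, let $Z_{j,\mathcal R,k,\mathcal S}$ be the amount that this transmission delivers to node $k$ from the files stored exactly at $\mathcal S$. We minimize $\sum Y_{j,\mathcal R}$ over nonnegative variables, subject to
$$\sum_{\mathcal S}A_{\mathcal S}=1,\qquad\sum_{\mathcal S\ni k}A_{\mathcal S}\le x_k,$$
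$$\sum_{\mathcal S}Z_{j,\mathcal R,k,\mathcal S}\le Y_{j,\mathcal R}\quad(k\in\mathcal R),\qquad\sum_{j,\mathcal R}Z_{j,\mathcal R,k,\mathcal S}=A_{\mathcal S}\quad(k\notin\mathcal S).$$
An XOR scheme gives a feasible point by assigning each missing bit to one broadcast that contains it. Conversely, a rational feasible point gives an XOR scheme by zero padding.

This program has size $2^{O(p)}$. Use it in place of Steps 1 and 2, with $a=\lceil84/\varepsilon\rceil$. The resulting load is at most
$$tL_\oplus(x)+\varepsilon L_\oplus(m)\le(1+\varepsilon)L_\oplus(m).\qquad∎$$

## VI. Conclusion

For CDC with arbitrary storage sizes, evenly assigned Reduce functions, many files and long intermediate values, the minimum load is determined up to a relative error $\varepsilon$ by a cluster of $O(1/\varepsilon^2)$ nodes. This gives a polynomial-time design that is asymptotically optimal among all codes, uniformly over the storage sizes.

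We do not obtain a closed form for the load, and the constants are too large for direct use. Two questions remain. One is to bound the length of near-optimal codes for a fixed number of nodes, which would make Theorem 3(a) and (b) quantitative. The other is to extend the reduction to unequal function assignments.
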